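# Set-valued Data of Arbitrary Cardinality with Local Privacy: Tight Error Bounds and Adaptive Mechanisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sets that users report to online services differ widely in size. Known error bounds under local differential privacy ($\epsilon$-LDP), including the rate $\Theta(\frac{md}{n\epsilon^2})$ of Wang et al., assume a common size $m$, a bound on the size, or independent items. We remove these assumptions. For every distribution of set sizes, every number of users $n$, every domain size $d$ and every $\epsilon>0$, we determine the minimax mean squared error of item distribution estimation up to universal constants. If $T(s)$ is the fraction of users holding at least $s$ items and $\epsilon\le1$, the error is of order

$$\sum_{s=1,2,4,\dots}s\cdot\min\Big\{T(s)^2,\ T(s)\sqrt{\tfrac{s}{n\epsilon^2}\log\Big(e+\tfrac{d}{T(s)\sqrt{sn\epsilon^2}}\Big)},\ \tfrac{d}{n\epsilon^2}\Big\}.$$

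The lower bound covers fully interactive protocols, and a non-interactive protocol attains it. For $\epsilon\le1$, a single protocol attains it without knowing $T$, up to an additive $O(\frac1{n\epsilon^2})$. Power-law sizes exhibit a phase transition at tail exponent $3/2$. When $m$ is only the average size, the error decays like $n^{-1/3}$, up to a logarithm, over a polynomially long range of $n$.

## 1. INTRODUCTION

Browsing histories, shopping baskets and lists of installed apps are subsets of a large item domain. A service provider wants to know what fraction of its users hold each item. Under local differential privacy [5], every user randomizes her set before releasing it, so the provider need not be trusted.

In such data, a small group of users often holds far more items than the rest. The usual response is to pad or truncate all sets to one length [11, 14]. A short length discards items, while a long one adds noise to every report. The survey [15] lists the principled choice of this length as an open problem. We study the underlying question: what error is achievable for a given distribution of set sizes?

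### 1.1 Existing Approaches

Wang et al. [13] consider sets of exactly $m\le d/2$ items and $\epsilon\le1$. Their main theorem is the lower bound $c\min\{m^2/d,\ md/(n\epsilon^2)\}$ for sequentially interactive protocols. Their *wheel mechanism* has error $O(md/(n\epsilon^2))$, which matches once $n\epsilon^2\ge d^2/m$. The same bounds were later obtained for signed $m$-sparse vectors [12]. Zhou et al. [17] determine the $\ell_\infty$ error for $m$-sparse vectors up to logarithmic factors. Categorical data ($m=1$) is treated in [5, 16].

Barnes, Chen and Özgür [2] allow full interaction and a random set size of mean at most $m\le d^{1-\delta}$, but require the items to be independent. For large $n$ they obtain the rate $md/(n\min\{e^\epsilon,(e^\epsilon-1)^2\})$ when $\epsilon\le\log(d/m)$, and the rate $m^2\log d/(n\epsilon)$ when $20\log d\le\epsilon\le m\log d$.

**Table 1: Settings in which the mean squared error is known up to constants.**

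| approaches | sets | budget | users | lower bound covers |
|---|---|---|---|---|
| [13, 12] | size $m$ | $\epsilon\le1$ | $n\epsilon^2\ge d^2/m$ | sequential interaction |
| [2] | independent items | two ranges | large $n$ | full interaction |
| this work | any size distribution | all | all | full interaction |

Unequal contributions have been studied in other settings. Liu et al. [9] choose contribution bounds in the central model. Dong et al. [3] group inputs by magnitude in the shuffle model, and obtain an error governed by the largest input. Pla et al. [10] estimate a scalar mean when users hold different numbers of i.i.d. samples. These works do not give the minimax error of our problem.

### 1.2 Our Contributions

The existing theory leaves two gaps.

I. **Unequal cardinalities.** It does not say which features of the size distribution determine the error. We will see that neither the maximum nor the mean suffices.

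II. **Tuning.** Its mechanisms need a size parameter in advance.

Our contributions are as follows.

- We prove a minimax lower bound for every size distribution and all $n,d,\epsilon$, against fully interactive protocols (Theorem 1). It implies the main theorem of [13].
- We match this bound up to a universal constant with a non-interactive protocol, built on a *layered wheel mechanism* (Theorem 3). No logarithmic factor is lost, although $\log d$ scales of sizes may contribute.
- For $\epsilon\le1$, we attain the bound without knowing the size distribution (Theorem 4).
- We derive the rates for power-law sizes and for a bounded average size. The usual single-length estimator is polynomially suboptimal for these (Section 6).

Section 2 fixes the model, and Section 3 proves the lower bound. Sections 4 and 5 treat known and unknown size distributions. Section 6 evaluates the rates, and Section 7 concludes.

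## 2. PRELIMINARIES

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Logarithms are natural.

**Table 2: Notation.**

| Notation | Description |
|---|---|
| $n$, $d$ | numbers of users and of items |
| $\mathcal D$ | the powers of two in $[1,d]$, called *layers* |
| $\kappa$ | $(e^\epsilon-1)^2/e^\epsilon$ |
| $N$ | $n\kappa$, which is $\asymp n\epsilon^2$ for $\epsilon\le1$ |
| $\tau$ | $(e^\epsilon-1)/(e^\epsilon+1)$ |
| $L(y)$ | $\log(1+y)$ |

We use $\kappa\le e^\epsilon-1\le\kappa+1$ and $y/2\le L(y)\le y$ for $y\in[0,2]$. For $c\ge1$ we also use $L(cy)\le cL(y)$ and $L(cy)\le\log c+L(y)$.

### 2.1 Set-valued Data

User $j$ holds a set $X^j\subseteq[d]$, and these sets are i.i.d. with law $P$. Items within a set may be arbitrarily dependent. A set $X$ is *in layer* $s\in\mathcal D$ if $s\le|X|<2s$.

A *profile* is a nonincreasing function $T:[d]\to[0,1]$. The profile of $P$ is $T_P(s)=P(|X|\ge s)$. We put

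$$\mathcal P_T=\{P:T_P\le T\},\qquad\mathcal P_T^{=}=\{P:T_P=T\}.$$

The model of [13] is $\mathcal P_T^=$ with $T(s)=\mathbf 1\{s\le m\}$.

### 2.2 Local Differential Privacy ($\epsilon$-LDP)

**Definition 1.** *A protocol is $\epsilon$-LDP if, given inputs $x^1,\dots,x^n$, its transcript $Z$ has a density $\prod_jf_j(x^j,z)$ with respect to a fixed measure, where $f_j(x,z)\le e^\epsilon f_j(x',z)$ for all $j,x,x',z$.*

This includes non-interactive and sequentially interactive protocols. It also includes fully interactive protocols with public randomness, in which a user may speak many times under a total budget $\epsilon$. In that case $f_j$ is the product of the conditional densities of user $j$'s messages [2, 6].

### 2.3 Distribution Estimation Framework

The server estimates $\theta_i=P(i\in X)$, $i\in[d]$, from $Z$. We write $\theta=\sum_{s\in\mathcal D}\theta_s$, where $\theta_{s,i}=P(i\in X,\ X\text{ is in layer }s)$. Then

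$$\|\theta_s\|_1\le2sT_P(s),\qquad\Big\|\sum_{s'\ge s}\theta_{s'}\Big\|_\infty\le T_P(s).\tag{1}$$

## 3. TIGHT MINIMAX LOWER BOUNDS

We build a hard instance for each layer, and then fit enough of these instances into one population and one domain. Within a layer we follow [13] in splitting a set into independent buckets.

### 3.1 Local private minimax risks

Let

$$\mathcal M(\mathcal P)=\inf\ \sup_{P\in\mathcal P}\mathbb E\|\hat\theta(Z)-\theta\|_2^2,$$

where the infimum is over all $\epsilon$-LDP protocols and all estimators.

For $s\in[d]$ and $q\in(0,1]$, let $a=a(s,q)$ be the positive solution of

$$n\,a\,L(\kappa a)=s\,L\Big(\frac{da}{qs}\Big).\tag{2}$$

The ratio of the left side to the right side increases strictly from $0$ to $\infty$. So the solution is unique, and $\alpha\le a$ exactly when the left side is at most the right side at $\alpha$. Define

$$t(s,q)=1+\frac{L(\kappa q)}{\log(ed/s)},\qquad r(s,q)=q\min\Big\{q,\ a+\frac1n+\frac s{nt}\Big\},\qquad r(s,0)=0,$$

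$$R(T)=\sum_{s\in\mathcal D}s\,r(s,T(s)).$$

Informally, $a$ is the noise level of a layer, and $t$ is the number of items that one report can convey. Our main result is $\mathcal M(\mathcal P_T)\asymp R(T)$.

The functions $sL(c/s)$ and $s\log(ed/s)$ increase on $1\le s\le d$. Hence both $a$ and $s/t$ are nondecreasing in $s$ and nonincreasing in $q$, and

$$r(s',q')\ge(q'/q)^2\,r(s,q)\qquad\text{for }s'\ge s,\ q'\le q.\tag{3}$$

**Lemma 1 (Closed form).** *If $\epsilon\le1$, then*

$$r(s,q)\asymp\min\Big\{q^2,\ q\sqrt{\frac sN\log\Big(e+\frac d{q\sqrt{sN}}\Big)},\ \frac dN\Big\}.$$

*Proof.* Put $\sigma=\sqrt{s/N}$, $y=d/(q\sqrt{sN})$ and $F(u)=u^2/L(yu)$. Then $F(cu)\ge cF(u)$ for $c\ge1$. Since $\kappa<2$, the ratio of the two sides of (2) at a point $\sigma u\le1$ lies between $F(u)/2$ and $F(u)$.

Let $u_0=\min\{y,\sqrt{\log(e+y)}\}$. Checking $y\le1$ and $y>1$ separately gives $F(u_0)\asymp1$. Therefore $\min\{1,a\}\asymp\min\{1,\sigma u_0\}$.

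The other terms satisfy $1/n+s/(nt)\lesssim\sigma^2$. They can be dropped because $\sigma^2\le\sigma y$ and $\min\{q,\sigma^2\}\le\sigma$. Finally, $q\sigma y=d/N$. □

### 3.2 Information in a private transcript

Suppose $X^j$ is a fixed function of a finite latent variable $\xi_j$, and the $\xi_j$ are i.i.d. with law $Q$. The next two lemmas bound divergences through the posterior of a single user. This approach follows the Fisher information bounds of [2], and a related orthogonality argument appears in [1].

**Lemma 2.** *Let $Q'$ have density $\rho$ with respect to $Q$, and put $y_j=\mathbb E_Q[\rho(\xi_j)\mid Z]-1$. Let $\mathrm{KL}$ be the divergence of the law of $Z$ under $Q$ from its law under $Q'$.*

*(a) If $\rho\ge1/2$, then $\mathrm{KL}\le\sum_j\mathbb E_Qy_j^2$.*

*(b) If $\rho\ge1$ outside an event $A$ with $Q(A)\le1/2$, then $\mathrm{KL}\lesssim(1+L(\kappa Q(A)))\sum_j\mathbb E_Qy_j^2$.*

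*Proof.* Write $f_j(Q,z)$ for the $Q$-average of $f_j(X,z)$. The transcript has density $\prod_jf_j(Q,z)$. The posterior of $\xi_j$ has density $f_j(X,Z)/f_j(Q,Z)$ with respect to $Q$. Thus $1+y_j=f_j(Q',Z)/f_j(Q,Z)$. Since $\mathbb E_Qy_j=0$,

$$\mathrm{KL}=\sum_j\mathbb E_Q[y_j-\log(1+y_j)].$$

For $y\ge-1/2$ we have $y-\log(1+y)\le y^2$, which gives (a).

In (b), the posterior odds of $A$ are at most $2e^\epsilon Q(A)\le2\kappa Q(A)+2$. Hence

$$1+y_j\ge Q(\xi_j\notin A\mid Z)\ge\frac1{3(1+\kappa Q(A))}.$$

When $y_j<-1/2$, the summand is therefore at most $4y_j^2(\log3+L(\kappa Q(A)))$. □

**Lemma 3.** *Fix a user, and let $B$ be an event of her latent variable with $0<Q(B)\le q$. Suppose that, given $B$, the components $J_1,\dots,J_s$ of this variable are independent, with $\nu_{gc}=Q(J_g=c\mid B)\le1/K$ for some $K\ge1$. Put*

$$\Delta_{gc}=Q(B,J_g=c\mid Z)-\nu_{gc}\,Q(B\mid Z).$$

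*Then*

$$\sum_{g,c}\mathbb E\Delta_{gc}^2\le\Phi(K):=q\min\Big\{2s,\ \frac{\kappa q}K,\ \frac{6(1+L(\kappa q))}{\log(eK)}\Big\}.$$

*Moreover, $\Phi(K)\lesssim qL(\kappa q/K)$.*

*Proof.* Let $\varphi$ be the posterior density with respect to $Q$. Put $b=Q(B)$, $\pi=Q(B\mid Z)$ and $\mu=\mathbb E_Q[\varphi\mid B]=\pi/b$. Since $\min\varphi\le1$ and $\max\varphi\le e^\epsilon\min\varphi$,

$$\max\varphi-\mu\le e^\epsilon-1,\qquad\mu-\min\varphi\le(1-e^{-\epsilon})\mu.\tag{4}$$

Let $p_g$ be the law of $J_g$ given $B$ and $Z$. Then $\Delta_{gc}=\pi(p_{gc}-\nu_{gc})$. The first bound follows from $\|p_g-\nu_g\|_2^2\le2$ and $\mathbb E\pi=b$.

For the second bound, fix $Z$ and write $\Delta_{gc}=b\nu_{gc}(\mathbb E_Q[\varphi\mid B,J_g=c]-\mu)$. Centered functions of different $J_g$ are orthogonal given $B$. Bessel's inequality and (4) give

$$\sum_{g,c}\Delta_{gc}^2\le\frac{b^2}K\operatorname{Var}_Q(\varphi\mid B)\le\frac{b^2}K(\max\varphi-\mu)(\mu-\min\varphi)\le\frac{b^2\kappa\mu}K.$$

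Now average over $Z$, using $\mathbb E\mu=1$.

For the third bound, superadditivity of divergence from a product law and (4) give

$$\sum_g\mathrm{KL}(p_g\|\nu_g)\le\log\frac{\max\varphi}\mu\le L\Big(\frac{(e^\epsilon-1)b}\pi\Big)\le\frac{1+L(\kappa q)}\pi.$$

Each divergence is a sum of terms $\psi=p\log(p/\nu)-p+\nu$. Taylor's theorem gives $\psi\ge(p-\nu)^2/(2\max\{p,\nu\})$. For $p\ge\nu$, concavity of the logarithm gives $\psi\ge\frac12(p-\nu)\log(p/\nu)$. Using the former for $p\le K^{-1/2}$ and the latter otherwise, we get $(p-\nu)^2\log K\le4\psi$. Also $(p-\nu)^2\le2\psi$. Hence $\sum\Delta_{gc}^2\le6\pi(1+L(\kappa q))/\log(eK)$, and we average over $Z$.

The last claim follows from the second bound if $\kappa q\le K$. Otherwise it follows from the third bound and $L(\kappa q)\le\log K+L(\kappa q/K)$. □

### 3.3 Lower bounds for one layer

Fix $s$ and $q$. A *block* is a family of instances indexed by a random parameter, of the following form. It owns some items, whose number is its *width*. A user joins the block with probability $q/4$; call this event $B$. She then draws independent variables $J_1,\dots,J_s$, each of which gives her at most one item of the block. Users outside $B$ hold none of its items.

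The latent variable may have further components. These are independent of $(J_g)$ given $B$, and their law does not involve the parameter. A user's items outside the block may be any function of her latent variable that does not involve the parameter.

The block has *cost at least $c$* if, for every such completion, every protocol and every estimator, the Bayes squared error on its items is at least $c$.

**Lemma 4 (Unknown signs).** *For every integer $K\ge1$ there is a block of width $sK$ and cost $\gtrsim\min\{sq^2/K,\ s^2q^2/(n\Phi(K))\}$.*

*Proof.* We use Assouad's method. The items are the pairs $(g,c)\in[s]\times[K]$, and the parameter $v\in\{\pm1\}^{sK}$ is uniform. The variable $J_g$ equals $(c,\pm)$ with probability $(1\pm\eta v_{gc})/(2K)$. The user holds $(g,c)$ when $J_g=(c,+)$. We take $\eta^2=\min\{1/25,\ sK/(26n\Phi(K))\}$.

Flipping $v_{gc}$ changes the latent law by a density $\rho$ with $|\rho-1|\le5\eta/2\le1/2$. This density equals $1$ except when $B$ occurs and $J_g=(c,\pm)$. Since $\rho-1$ has mean zero given $B$,

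$$y_j=\sum_\pm(\rho_\pm-1)\Delta_{g,(c,\pm)}.$$

By Lemmas 2(a) and 3, for every $v$ the $sK$ divergences sum to at most $13\eta^2n\Phi(K)\le sK/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. So every decoder gets at least a quarter of the signs wrong in expectation. Under nearest-value decoding, each wrong sign contributes at least $(q\eta/(8K))^2$ to the squared error. □

**Lemma 5 (Unknown locations).** *There is a universal $C_0\ge1$ with the following property. If $0<\alpha\le\min\{q,a\}$ and $x=d\alpha/(qs)\ge C_0$, then some block has cost $\gtrsim sq\alpha$, and its width is at most $d/2$ and $\lesssim d/\sqrt x$.*

*Proof.* The items form $[s]\times[K]\times[\ell]$, where $K\ge2$. The parameters $V_{gc}$ are independent and uniform on $[\ell]$. Each $J_g$ is uniform on $[K]$ and gives the item $(g,J_g,V_{g,J_g})$. We claim that, for a universal $C_1\ge1$,

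$$\sum_{g,c}I(V_{gc};Z)\le C_1\,nq\,L(\kappa q/K).\tag{5}$$

Suppose first that $\kappa q\le K^2$. Let $Q'$ be obtained from $Q$ by drawing $J_g$ uniformly from $[K]\setminus\{c\}$ on $B$. The law of $Z$ under $Q'$ does not depend on $V_{gc}$. By independence of the parameters,

$$I(V_{gc};Z)\le I(V_{gc};Z\mid V_{-gc})\le\mathbb E_V\mathrm{KL}.$$

Here $y_j=-\frac K{K-1}\Delta_{gc}$, and Lemma 2(b) applies with $A=B\cap\{J_g=c\}$. The left side of (5) is thus $\lesssim n(1+L(\kappa q/K))\Phi(K)$. If $\kappa q\le K$, the last claim of Lemma 3 gives (5). If $K<\kappa q\le K^2$, then $\Phi(K)\lesssim q$ and $L(\kappa q/K)\ge\log2$, which again gives (5).

Suppose next that $\kappa q>K^2$. Take $Q'=Q(\cdot\mid B^c)$, under which the law of $Z$ does not depend on $V$. With $b=q/4$, we have $y_j=(b-Q(B\mid Z))/(1-b)$, so $\mathbb Ey_j^2\le q$. Lemma 2(b) with $A=B$ gives

$$\sum_{g,c}I(V_{gc};Z)\le I(V;Z)\lesssim nq(1+L(\kappa q)).$$

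Since $4<\kappa q<(\kappa q/K)^2$, this proves (5).

Now take $K=\lceil12C_1q/\alpha\rceil$, $\ell=\lceil\sqrt x\,\rceil$ and $C_0=(96C_1)^2$. The width $sK\ell$ is at most $48C_1d/\sqrt x\le d/2$. Because $q/K\le\alpha\le a$, the right side of (5) is at most

$$C_1\frac{qs}\alpha L(x)\le\frac{sK}4\log\ell.$$

As $\ell\ge4$, Fano's inequality shows that every decoder gets at least a quarter of the $V_{gc}$ wrong in expectation. Under nearest-point decoding, each error contributes at least $\frac12(q/(4K))^2$. The cost is therefore $\gtrsim sq^2/K\gtrsim sq\alpha$. □

**Lemma 6.** *For all $s$ and $q$ there is a block of cost $\gtrsim s\,r(s,q)$ and width at most $\max\{s,d/2\}$ that has one of two types.*

*(I) Its width is $\lesssim\sqrt{sd}$.*

*(II) Its width is $\lesssim d/\sqrt{1+x}$, where $x=da/(qs)$, and $r(s,q)\asymp qa$.*

*Proof.* Put $\alpha=\min\{q,a\}$, $\gamma_0=\min\{q,1/n\}$ and $\gamma_1=\min\{q,s/(nt)\}$. Then $r\le q(\alpha+\gamma_0+\gamma_1)$. We treat the three terms in turn.

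1. *The term $\alpha$.* Let $x=d\alpha/(qs)$. We find a block of cost $\gtrsim sq\alpha$ and width $\lesssim d/\sqrt{1+x}$. For $x\ge C_0$ this is Lemma 5. For $x<C_0$, use Lemma 4 with $K=\max\{1,\lfloor d/(2s)\rfloor\}$. Then $\alpha/x\le q/K\le4\alpha/x$. Hence $sq^2/K\ge sq\alpha/C_0$, and
$$n\Phi(K)\lesssim nqL(4\kappa\alpha/x)\le\frac{4C_0}x\,nqL(\kappa\alpha)\le\frac{4C_0qs}\alpha.$$

2. *The term $\gamma_0$.* Lemma 4 with $K=1$ and $\Phi\le2qs$ gives a block of width $s$ and cost $\gtrsim sq\gamma_0$.

3. *The term $\gamma_1$.* Suppose $\gamma_1\le4q\sqrt{s/d}$, and take $K=\max\{1,\lfloor\frac12\sqrt{d/s}\rfloor\}$. Then $\log(eK)\gtrsim\log(ed/s)$, so $\Phi(K)\lesssim qt$. Lemma 4 gives a type I block of cost $\gtrsim sq\gamma_1$. If instead $\gamma_1>4q\sqrt{s/d}$, then
$$\frac{n\gamma_1}2L\Big(\frac{\kappa\gamma_1}2\Big)\le\frac{sL(\kappa q)}{2t}\le\frac s2\log\frac{ed}s\le sL\big(2\sqrt{d/s}\big)\le sL\Big(\frac{d\gamma_1}{2qs}\Big).$$
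So $\gamma_1/2\le a$, and hence $\gamma_1\le2\alpha$.

If $\max\{\gamma_0,\gamma_1\}>2\alpha$, step 2 or step 3 gives the required block, of type I. Otherwise $q\alpha\le r\le5q\alpha$, and we use step 1. That block has type II if $\alpha=a$. It has type I if $\alpha=q$, because then $d\alpha/(qs)=d/s$. All the blocks used have width at most $\max\{s,d/2\}$. □

### 3.4 Lower bounds for arbitrary cardinalities

**Theorem 1.** *There is a universal $c>0$ such that, for all $n,d\ge1$, all $\epsilon>0$ and every profile $T$,*

$$\mathcal M(\mathcal P_T)\ge c\,R(T).$$

*If $T(s)=0$ for all $s>d/2$, then also $\mathcal M(\mathcal P_T^=)\ge c\,R(T)$.*

*Proof.* Give each layer $s$ with $T(s)>0$ the block of Lemma 6 for $q=T(s)$. Call $s\,r(s,T(s))$ its *value*. There are four steps.

1. **Share the users.** For each $k\ge0$, among the layers with $2^{-k-1}<T(s)\le2^{-k}$ keep only the largest. By (3), at least one eighth of the total value remains. Summing a geometric series gives
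$$\sum_{\text{kept }s\ge s_0}T(s)/4\le T(s_0)\qquad\text{for every }s_0\in[d].\tag{6}$$

2. **Share the items.** The type I blocks have total width $\lesssim\sum_{s\in\mathcal D}\sqrt{sd}\lesssim d$. By (2), a type II block has value of order
$$sqa=\frac{sd}n\cdot\frac a{L(\kappa a)}\cdot\frac{L(x)}x.$$
The middle factor is nondecreasing along the layers, because $a(s,T(s))$ is. Among layers with $2^k\le1+x<2^{k+1}$, the last factor varies by a factor of at most $3$. Keeping only the largest type II layer in each such class therefore preserves a constant fraction of the value. The remaining type II blocks have total width $\lesssim d\sum_k2^{-k/2}\lesssim d$.

3. **Fit the domain.** Let $d_0=d$ for the first claim and $d_0=d/2$ for the second. Every block has width at most $d_0$. Starting from single blocks, merge two groups whenever their total width is at most $d_0$. At the end, all groups but at most one have width above $d_0/2$, so there are $O(1)$ groups. One of them has value $\gtrsim R(T)$. Place its blocks on disjoint items.

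4. **Add the costs.** Each user draws a label $G$. It equals $s$ with probability $T(s)/4$ for each chosen layer, and equals $0$ otherwise. She joins block $G$, or no block if $G=0$. Since $|X|\le G$, (6) shows that all these laws belong to $\mathcal P_T$. Draw the parameters of the blocks independently. Conditionally on the other parameters, each block contributes at least its cost. So the Bayes risk is $\gtrsim R(T)$.

For the second claim, (6) lets us couple $G$ with a size $M\ge G$ that has profile $T$. Include $M$ in the latent variable, and pad the set to size $M$ with unused items, of which there are at least $d/2$. This completion is allowed by Section 3.3, and the resulting laws belong to $\mathcal P_T^=$. □

## 4. KNOWN SIZE DISTRIBUTIONS

Running a separate protocol for each layer would divide the users or the budget into $\log d$ parts. We instead place all layers on one wheel, with a different arc length for each. The wheel and its treatment of overlapping arcs are due to [13]. At large budgets we add a report consisting of several items, a device also used in [2].

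### 4.1 User-side randomization

**The layered wheel.** Each user has her own hash function $h:\mathcal D\times[d]\to[0,1)$. As in [13], the error analysis treats its values as independent and uniform. Put

$$p_s=\frac1{2s(e^\epsilon+1)},\qquad C_{s,i}=[h(s,i),\,h(s,i)+p_s)\bmod1,\qquad\Lambda=\frac{e^\epsilon+1}2.$$

> **Algorithm 1: Layered wheel randomization**
> 1. If $X$ is in layer $s$, let $C=\bigcup_{i\in X}C_{s,i}$. If $X=\emptyset$, let $C=\emptyset$.
> 2. Draw $z\in[0,1)$ with density $\Lambda$ on $C$ and $(1-\Lambda|C|)/(1-|C|)$ elsewhere.
> 3. Output $(h,z)$.

The algorithm does not use $T$. Sorting the arcs takes $O(|X|\log|X|)$ time.

**Tuple reports.** Given $T$, call a layer *discarded* if $r(s,T(s))=T(s)^2$. Call any other layer *short* if $t(s,T(s))<3$, and *long* otherwise. There are no long layers when $\epsilon\le1$. For a long layer, put

$$k_s=\min\Big\{s,\Big\lfloor\frac{t(s,T(s))-1}2\Big\rfloor\Big\},\qquad w_s=\frac{(d/s)^{k_s}}{2(e^\epsilon-1)}.$$

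> **Algorithm 2: Tuple randomization.** Take exactly one of the following actions.
> 1. If $X$ is in a long layer $s$, then with probability $1/2$ pad $X$ to size $2s$ using $\{d+1,\dots,d+s\}$. Output $s$ and $k_s$ independent uniform elements of the padded set.
> 2. For each long layer $s$, with probability $w_s$ and regardless of $X$, output $s$ and $k_s$ independent uniform elements of $[d+s]$.
> 3. With the remaining probability, output $\bot$.

**Theorem 2.** *Algorithms 1 and 2 are well defined and satisfy $\epsilon$-LDP.*

*Proof.* In Algorithm 1, $|C|\le1/(e^\epsilon+1)$. Over this range, the density outside $C$ decreases from $1$ to $\Lambda e^{-\epsilon}$. So for every $h$, all densities lie in $[\Lambda e^{-\epsilon},\Lambda]$.

Algorithm 2 is constant if there is no long layer. For a long layer with $q=T(s)$, the definition of $t$ gives

$$e^2\le(ed/s)^{2k_s}\le1+\kappa q\le2(e^\epsilon-1)q.$$

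Hence $e^\epsilon\ge1+\kappa\ge e^2$ and $w_s\le qs/(e^2d)$, so $\sum_sw_s<1/3$. The probabilities of $\bot$ under two inputs therefore differ by a factor of at most $4$.

Action 2 gives each tuple tagged $s$ a probability that does not depend on $X$ and is at least $(2s)^{-k_s}/(2(e^\epsilon-1))$. Action 1 adds at most $(2s)^{-k_s}/2$. The ratio is thus at most $e^\epsilon$. □

### 4.2 Server-side distribution estimation

Let $n\ge2$. The first $n'=\lfloor n/2\rfloor\ge n/3$ users run Algorithm 1, and the others run Algorithm 2.

**Wheel reports.** Put $\chi_{s,i}=\mathbf 1\{z\in C_{s,i}\}$ and $\delta_s=(\Lambda-1)p_s=\tau/(4s)$, and condition on $X$. If $X$ is in layer $s$ and contains $i$, then $\chi_{s,i}$ has mean $p_s+\delta_s$. Otherwise $h(s,i)$ is not used in drawing $z$, so $\chi_{s,i}$ has mean $p_s$ and is independent of the other indicators. Removing the conditioning gives

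$$\mathbb E\chi_{s,i}=p_s+\delta_s\theta_{s,i},\qquad\operatorname{Cov}(\chi_{s,i},\chi_{s',i})=-\delta_s\delta_{s'}\theta_{s,i}\theta_{s',i}\le0\quad(s\ne s').\tag{7}$$

Let $\bar\chi_{s,i}$ be the average over the $n'$ users. Then $Y_{s,i}=(\bar\chi_{s,i}-p_s)/\delta_s$ is unbiased for $\theta_{s,i}$.

The server works with a nonincreasing function $U:\mathcal D\to[0,1]$. In this section $U=T$, and in Section 5 it is an estimate. When $U(s)>0$, put $a_s=a(s,U(s))$, $x_s=da_s/(sU(s))$ and

$$\hat\theta_{s,i}=\begin{cases}Y_{s,i},&x_s<2,\\(Y_{s,i}-49a_s)_+,&x_s\ge2.\end{cases}\tag{8}$$

The second case is soft thresholding, the classical method for $\ell_1$-bounded means [4].

**Tuple reports.** For a long layer $s$, let $O_{s,i}$ count the occurrences of $i$ in a report tagged $s$, and let it be $0$ for other reports. The estimator

$$\hat\theta_{s,i}=\frac{4s}{k_s}\Big(\bar O_{s,i}-\frac{w_sk_s}{d+s}\Big)\tag{9}$$

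is unbiased.

The final estimate $\hat\theta$ is the sum of (8) over short layers and (9) over long layers.

### 4.3 Optimal utility guarantees

The errors of different layers fall on the same coordinates, so the triangle inequality would lose a factor $\log d$. The next lemma avoids this loss. The fluctuations of different layers are negatively correlated, and their biases occur at geometrically separated heights.

**Lemma 7.** *Let $S$ be a set of layers with $U(s)>0$ and $a_s\le1$. For any $P$, put $\bar q_s=\max\{U(s),T_P(s)\}$. The estimators (8) satisfy*

$$\mathbb E\Big\|\sum_{s\in S}(\hat\theta_s-\theta_s)\Big\|_2^2\lesssim\sum_{s\in S}s\bar q_s\Big(a_s+\frac sn\Big).$$

*Proof.* In steps 1 to 3 we fix $s,i$ and omit these subscripts. We have $1/\delta\le4s+8s/\kappa$ and $p/\delta^2\le16s/\kappa$, so

$$\operatorname{Var}Y\lesssim s\theta/n+s/N.\tag{10}$$

Also, (2) gives $Na^2\ge sL(x)$.

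1. **Layers with $x<2$.** There is no bias. Since $L(x)\ge x/2$, we have $d/N\le2U(s)a$. Summing (10) over $i$ and using (1) gives total variance $\lesssim s\bar q(a+s/n)$.

2. **Noise in layers with $x\ge2$.** Here $L(x)\ge1$, so $s/N\le a^2$. Represent each user's indicator as the sum of the indicators of two disjoint events, of probabilities $p$ and $\delta\theta$. Then $Y=Y_0+Y_1$, where
$$Y_0\sim\frac{\mathrm{Bin}(n',p)-n'p}{n'\delta},\qquad Y_1\sim\frac{\mathrm{Bin}(n',\delta\theta)}{n'\delta}.$$
Let $u=L((e^\epsilon-1)a)$ and $\lambda=n'\delta u$. Since $\delta=p(e^\epsilon-1)/2$,
$$\log\mathbb Ee^{\lambda Y_0}\le n'p(e^u-1-u)\le\tfrac12n'pu(e^u-1)=\lambda a.$$
We have $\tau u\ge L(\kappa a)/4$. For $\epsilon\ge1$ this holds because $\tau>1/4$. For $\epsilon<1$ it follows from $u\ge(e^\epsilon-1)a/2$ and $\tau(e^\epsilon-1)\ge\kappa/2$. By (2), then, $\lambda a\ge L(x)/48$. Thus $\mathbb Ee^{\lambda(Y_0-49a)}\le1/x$ and $1/\lambda\le48a$, which give
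$$\mathbb E(Y_0-49a)_+^k\lesssim a^k/x\qquad(k=1,2).\tag{11}$$

3. **Variance and bias in layers with $x\ge2$.** If $\theta\ge a$, then $\operatorname{Var}\hat\theta\le\operatorname{Var}Y\lesssim\theta(a+s/n)$. If $\theta<a$, we use $0\le\hat\theta\le(Y_0-49a)_++Y_1$ to get
$$\operatorname{Var}\hat\theta\lesssim\frac{a^2}x+\theta^2+\frac\theta{n'\delta}\lesssim\frac{a^2}x+\theta\Big(a+\frac sn\Big).$$
Since $da/x=sU(s)$, the total variance is again $\lesssim s\bar q(a+s/n)$.

   The bias is at least $-\min\{\theta,49a\}$ by Jensen's inequality, and at most $\mathbb E(Y_0-49a)_+$. By (1) and (11), the bias vector $b_s$ satisfies
$$\|b_s\|_\infty\lesssim a_s,\qquad\|b_s\|_1\lesssim s\bar q_s.$$

4. **Adding the biases.** Let $s<s'$ be thresholded layers. Then $a_s\le a_{s'}$ and $x_s\le(s'/s)x_{s'}$, so $L(x_s)\le(1+\log(s'/s))L(x_{s'})$. By (2),
$$\Big(\frac{a_{s'}}{a_s}\Big)^2\ge\frac{a_{s'}L(\kappa a_{s'})}{a_sL(\kappa a_s)}\ge\frac{s'/s}{1+\log(s'/s)}.$$
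Summing over thresholded layers gives $\sum_{s\le s'}a_s\lesssim a_{s'}$. Therefore
$$\Big\|\sum_sb_s\Big\|_2^2\le2\sum_{s'}\|b_{s'}\|_1\sum_{s\le s'}\|b_s\|_\infty\lesssim\sum_{s'}s'\bar q_{s'}a_{s'}.$$

5. **Adding the variances.** We show that $\operatorname{Cov}(\hat\theta_{s,i},\hat\theta_{s',i})\le0$ for $s\ne s'$, an instance of negative association [8]. Both estimators are nondecreasing functions of their counts. One user at a time, replace the pair $(\chi_{s,i},\chi_{s',i})$ by independent bits with the same marginals. Each replacement changes $\mathbb E[\hat\theta_{s,i}\hat\theta_{s',i}]$ by $-\operatorname{Cov}(\chi_{s,i},\chi_{s',i})$ times the expected product of two nonnegative increments. By (7), the change is nonnegative. After the last replacement the two estimators are independent, which proves the claim.

The variance of the sum is thus at most the sum of the variances. Together with step 4, this proves the lemma. □

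**Theorem 3 (Mean Squared Error Bound).** *For all $n,d\ge1$, all $\epsilon>0$ and every profile $T$, a non-interactive $\epsilon$-LDP protocol has $\mathbb E\|\hat\theta-\theta\|_2^2\lesssim R(T)$ for every $P\in\mathcal P_T$. Consequently*

$$\mathcal M(\mathcal P_T)\asymp R(T).$$

*The same holds for $\mathcal P_T^=$ when $T$ vanishes above $d/2$.*

*Proof.* It suffices to bound the three kinds of layers separately.

*Discarded layers.* For any set $S'$ of layers, (1) gives

$$\Big\|\sum_{s\in S'}\theta_s\Big\|_2^2\le2\sum_{s\in S'}\|\theta_s\|_1\Big\|\sum_{s'\ge s}\theta_{s'}\Big\|_\infty\le4\sum_{s\in S'}sT_P(s)^2.\tag{12}$$

For the discarded layers this is at most $4R(T)$. If $n=1$, all layers are discarded and we output $0$.

*Short layers.* With $q=T(s)$, we have $a_s<q\le1$ and $q(a_s+s/n)\le3r(s,q)$. Lemma 7 applies.

*Long layers.* The count $O_{s,i}$ is a mixture of binomial variables with means at most $1$, so $\mathbb EO_{s,i}^2\le2\mathbb EO_{s,i}$. Also $\sum_i\mathbb EO_{s,i}\le k_sq/2+k_sw_s\le k_sq$. Since $1/k_s\le1/s+5/t$, the total variance of (9) is

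$$\lesssim\frac{s^2q}{nk_s}\le5s\,r(s,q).$$

Each report has at most one tag, so the estimators of different layers have nonpositive covariance. The long layers therefore contribute $\lesssim R(T)$.

Theorem 1 supplies the matching lower bound. □

In particular, interaction improves the minimax error by at most a universal constant, whatever the profile.

## 5. UNKNOWN SIZE DISTRIBUTIONS

Let $\epsilon\le1$, the range considered in [13]. Tuple reports are then unnecessary, and Algorithm 1 does not depend on $T$. The second half of the users can therefore measure the profile in the same round.

### 5.1 User-side randomization

The first $n'$ users run Algorithm 1. Each other user picks $s\in\mathcal D$ with probability $\omega_s\propto s^{-1/4}$, independently of her data. She forms the sign $2\cdot\mathbf 1\{|X|\ge s\}-1$ and flips it with probability $1/(e^\epsilon+1)$. She reports $s$ and the resulting sign $o$. This is binary randomized response, so it is $\epsilon$-LDP.

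### 5.2 Server-side distribution estimation

For each layer, the server averages $\mathbf 1\{s\text{ was picked}\}(1+o/\tau)/(2\omega_s)$ over the second group of users. This average is unbiased for $T_P(s)$. Let $\tilde U(s)$ be its value clipped to $[0,1]$, and let $U(s)=\min_{s'\le s}\tilde U(s')$.

The server outputs the sum of the estimators (8) over $S=\{s:r(s,U(s))<U(s)^2\}$. If $n=1$, it outputs $0$.

### 5.3 Optimal utility guarantees

**Theorem 4 (Adaptive Error Bound).** *For $\epsilon\le1$ and every law $P$ on subsets of $[d]$, this protocol satisfies*

$$\mathbb E\|\hat\theta-\theta\|_2^2\lesssim R(T_P)+\min\{1,1/N\}.$$

*It is minimax optimal up to a universal constant, simultaneously over all classes $\mathcal P_T$ with $T(1)=1$.*

*Proof.* For $n=1$, the error bound follows from (12). Let $n\ge2$. If $a(s,q)<q$, then $Nq^2>sL(d/s)$ by (2). Hence

$$r(s,q)<q^2\quad\Longrightarrow\quad Nq^2>s\log2.\tag{13}$$

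If $N\le\log2$, then $S$ is empty and (12) again gives the bound. So assume $N>\log2$.

The averaged variables are bounded by $1/(\tau\omega_s)$ and have variance at most $1/(\tau^2\omega_s)$. Here $\tau^2\asymp\kappa$ and $\omega_s\gtrsim s^{-1/4}$. Bernstein's inequality gives, for $y\le1$,

$$\mathbb P\big(|\tilde U(s)-T_P(s)|\ge y\big)\le2\exp(-cNs^{-1/4}y^2).$$

Clipping extends this to all $y>0$. By a union bound, the variable

$$W=\max_{s\in\mathcal D}\sqrt N\,s^{-1/4}\,|\tilde U(s)-T_P(s)|$$

satisfies $\mathbb P(W\ge w)\le2\sum_{s\in\mathcal D}e^{-cw^2s^{1/4}}$, so $\mathbb EW^8\lesssim1$. Since $T_P$ is nonincreasing, we also have $|U(s)-T_P(s)|\le Ws^{1/4}/\sqrt N$.

Condition on the second group, which is independent of the wheel reports. By Lemma 7 and (12), the risk is $\lesssim\sum_se_s$, where

$$e_s=s\bar q_s(a_s+s/n)\quad(s\in S),\qquad e_s=sT_P(s)^2\quad(s\notin S).$$

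For $s\in S$, the bound $t<3$ gives $a_s+s/n\le3r(s,U(s))/U(s)\le3U(s)$. So $e_s\le3s\bar q_s^2$ for every layer. There are three cases.

1. If $T_P(s)/2\le U(s)\le2T_P(s)$, then $e_s\lesssim s\,r(s,U(s))\lesssim s\,r(s,T_P(s))$ by Lemma 1.
2. If $N\bar q_s^2\le s\log2$, then (13) shows that $s\notin S$ and $e_s=s\,r(s,T_P(s))$.
3. Otherwise $\bar q_s\le2|U(s)-T_P(s)|$, so $s\log2<N\bar q_s^2\le4W^2\sqrt s$. Thus $s\lesssim W^4$ and $e_s\lesssim W^2s^{3/2}/N$. These layers contribute $\lesssim W^8/N$ in total.

Taking expectations proves the error bound.

The expression in Lemma 1 is nondecreasing in $q$, so $R(T_P)\lesssim R(T)$ for $P\in\mathcal P_T$. If $T(1)=1$, then $R(T)\ge r(1,1)\gtrsim\min\{1,1/N\}$. Theorem 1 now gives the optimality claim. □

## 6. EVALUATION OF THE RATES

This section evaluates $R(T)$ analytically for $\epsilon\le1$.

### 6.1 Equal cardinalities

For sets of exactly $m\le d/2$ items, the largest layer dominates $R(T)$. The minimax error is therefore of order

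$$\min\Big\{m,\ m\sqrt{\frac mN\log\Big(e+\frac d{\sqrt{mN}}\Big)},\ \frac{md}N\Big\}.$$

This recovers the lower bound of [13] when $N\ge d^2/m$, and is at least of that bound's order $m^2/d$ for smaller $N$.

### 6.2 Power-law cardinalities

We take $N\ge d^2/m$, the range in which equal cardinalities give the rate $md/N$.

**Corollary 1.** *Let $T(s)=\min\{1,(m/s)^\beta\}$ with $1\le m\le d$ and $\beta>1/2$. Let $N\ge d^2/m$, and put $H=d(d/m)^{2\beta}/N$. With constants depending only on $\beta$, we have $\mathcal M(\mathcal P_T)\asymp d^2/N$ if $H\le1$. If $H\ge1$, then*

$$\mathcal M(\mathcal P_T)\asymp\begin{cases}\dfrac{md}N\Big(\dfrac{mN}{d^2}\Big)^{\frac1{2\beta-1}},&\beta>3/2,\\[2ex]\dfrac{m^{3/2}}{\sqrt N}\,\log^{3/2}(eH),&\beta=3/2,\\[2ex]m\Big(\dfrac{m\log(eH)}N\Big)^{\frac{2\beta-1}{2\beta+1}},&\beta<3/2.\end{cases}$$

*For $\beta\ne3/2$, the same rates hold over the class $\{P:\mathbb E|X|^\beta\le m^\beta\}$.*

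*Proof.* Layers below $m$ contribute $\lesssim md/N$. For $s\ge m/2$, put $u=s/d$ and $y=\sqrt H\,u^{\beta-1/2}$. Lemma 1 gives

$$s\,r(s,T(s))\asymp\frac{d^2}N\min\Big\{\frac1{y^2},\ \frac{u^{3/2-\beta}}{\sqrt H}\sqrt{\log(e+y)},\ u\Big\}.$$

We have $y=1$ at $u_0=H^{-1/(2\beta-1)}\ge m/d$. For $u\le\min\{u_0,1\}$ the minimum equals $u$, and these terms sum to order $\min\{u_0,1\}$. This settles the case $H\le1$, and also the case of bounded $H$.

For $u>u_0$, the second entry is at most a constant times the third. The first entry decreases geometrically along the layers. It crosses the second at $u_1\asymp(H\log(eH))^{-1/(2\beta+1)}$, where $\log(e+y)\asymp\log(eH)$.

- If $\beta>3/2$, the second entry is summable from $u_0$, and the sum has order $u_0$.
- If $\beta<3/2$, it grows geometrically, and the sum has order $H^{-1}u_1^{1-2\beta}$.
- If $\beta=3/2$, we sum $H^{-1/2}\sqrt{\log(e+y)}$ over doubling values of $y$ up to $u_1$, which gives order $H^{-1/2}\log^{3/2}(eH)$.

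Multiplying by $d^2/N$ gives the stated rates.

The moment class lies in $\mathcal P_T$ by Markov's inequality. For each $s_0$, it contains the class with profile $T(s_0)\mathbf 1\{s\le s_0\}$. When $\beta\ne3/2$, one layer carries a constant fraction of $R(T)$, so Theorem 1 gives the same lower bound. □

Taking $\beta=1$, sets of *average* size at most $m$ have minimax error of order

$$m^{4/3}\Big(\frac{\log(eH)}N\Big)^{1/3}\qquad\text{for }\ \frac{d^2}m\le N\le\frac{d^3}{m^2}.$$

Thus $m$ cannot be read as the average size in the rate $md/N$ of [13], and independence of the items is essential to that rate in [2].

### 6.3 Comparison with a single padding length

In the setting of Corollary 1 with $H\ge1$, suppose every set is padded or subsampled to $m'$ items. The wheel mechanism and the linear estimator of [13] are then applied, without post-processing. The false coverage probability has order $1/m'$, and the true one exceeds it by $O(\epsilon/m')$. So the total variance is $\gtrsim m'd/N$.

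Let $m_0=dH^{-1/(2\beta)}\in[m,d]$, so that $(m/m_0)^{2\beta}=d/N$. If $m'\ge m_0/4$, the variance is $\gtrsim m_0d/N$. Otherwise put $s=\lfloor m_0\rfloor\ge2m'$, and let $X=[s]$ with probability $T(s)$ and $X=\emptyset$ otherwise. Subsampling removes at least half of the items. By the Cauchy–Schwarz inequality, the squared bias is at least $sT(s)^2/4\gtrsim m_0d/N$.

For every choice of $m'$, the worst-case error is therefore $\gtrsim(d^2/N)H^{-1/(2\beta)}$. Up to a logarithmic factor, the error in Theorem 4 is $(d^2/N)H^{-\min\{1/(2\beta-1),\,2/(2\beta+1)\}}$. This is smaller by a power of $H$ for every $\beta>1/2$.

## 7. CONCLUSION

We determined the minimax mean squared error of locally private item distribution estimation for every distribution of set sizes, up to universal constants and for all $n$, $d$ and $\epsilon$. The error is a sum of contributions from the dyadic scales of the size distribution, and one round of communication attains it. For $\epsilon\le1$, the size distribution need not be known. We have not optimized the constants, and adaptation at large budgets remains open. It would also be interesting to find exactly optimal mechanisms, for instance through the extremal mechanisms of [7].

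## 8. REFERENCES

[1] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.

[2] L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783.

[3] W. Dong, Q. Luo, G. Fanti, E. Shi, and K. Yi. Almost instance-optimal clipping for summation problems in the shuffle model of differential privacy. arXiv:2403.10116.

[4] D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 99:277–303, 1994.

[5] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 113(521):182–201, 2018.

[6] J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. In *COLT*, 2019.

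[7] P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *Journal of Machine Learning Research*, 17, 2016.

[8] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11(1):286–295, 1983.

[9] Y. Liu, A. T. Suresh, W. Zhu, P. Kairouz, and M. Gruteser. Algorithms for bounding contribution for histogram estimation under user-level privacy. arXiv:2206.03008.

[10] C. Pla, H. Richard, and M. Vono. Distribution-aware mean estimation under user-level local differential privacy. arXiv:2410.09506.

[11] Z. Qin, Y. Yang, T. Yu, I. Khalil, X. Xiao, and K. Ren. Heavy hitter estimation over set-valued data with local differential privacy. In *ACM CCS*, pages 192–203, 2016.

[12] S. Wang, J. Li, Y. Li, J. Li, W. Yang, and H. Yan. Differentially private numerical vector analyses in the local and shuffle model. arXiv:2304.04410.

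[13] S. Wang, Y. Qian, J. Du, W. Yang, L. Huang, and H. Xu. Set-valued data publication with local privacy: Tight error bounds and efficient mechanisms. *PVLDB*, 13(8):1234–1247, 2020.

[14] T. Wang, N. Li, and S. Jha. Locally differentially private frequent itemset mining. In *IEEE Symposium on Security and Privacy*, 2018.

[15] M. Yang, L. Lyu, J. Zhao, T. Zhu, and K.-Y. Lam. Local differential privacy and its applications: A comprehensive survey. arXiv:2008.03686.

[16] M. Ye and A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Transactions on Information Theory*, 2018.

[17] M. Zhou, T. Wang, T-H. H. Chan, G. Fanti, and E. Shi. Locally differentially private sparse vector aggregation. arXiv:2112.03449.
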